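# Optimal Uniform Recovery of Latent Euclidean Embeddings under General Observation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform recovery of a latent Euclidean configuration has been established when all pairs of objects are observed, and when all pairs across two sets are observed. We ask which other patterns of observed pairs allow every object to be located as accurately as if all the others were known. Let the observed pairs form an arbitrary graph on $n$ objects, with degrees $d_1\le\dots\le d_n$ and normalized spectral gap $\lambda$. Suppose that the positions are drawn independently from known smooth densities on convex bodies and that the responses follow an exponential family. We prove that, whenever $d_1\lambda\gg\log^3 n$, the optimal rate of uniform recovery is exactly $\max_i\{\log(i+1)/d_i\}^{1/2}$. The gap does not enter the rate, although it may be nearly as small as $1/d_1$. Uniform consistency can fail when $d_1\lambda\gtrsim\log n/\log\log n$. The rate is attained by aligned posterior medians. The proof combines a global stability inequality, which reduces every pattern to the bipartite alignment problem, with a transport argument that needs convexity of the negative log-likelihood only at typical points. We also give bounds that require neither the position laws nor a likelihood, and these cover multipartite data with missing blocks.

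**Keywords:** relational data, latent space model, structured missingness, uniform recovery, posterior concentration

## 1 Introduction

Distance-based latent space models turn votes, ratings or citations into a map on which related objects lie close together. Chen, Chen and Zhang (2026), hereafter CCZ, show that all points of the map can be recovered simultaneously from unipartite or bipartite data. They view a bipartite table as a unipartite one with two blocks removed.

This view raises the question of what else can be removed. An object compared with $d$ others cannot be located to better than order $d^{-1/2}$, even when the other positions are given. *For which observation patterns can every object be located this accurately when no position is given?* Existing theory leaves three difficulties.

1. **Observation structure.** Double centering and spectral denoising use a complete block of observations. A general pattern may contain no sizeable complete block.
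2. **Global identification.** Rigidity theory shows that a sufficiently connected graph determines a generic configuration from exact distances. Here each observation carries noise of constant order and an unknown drift. We need a stability constant of the correct order that holds against distant alternatives.
3. **Error amplification.** A perturbation analysis multiplies the signal error by a condition number. For a general pattern this number is of order $\lambda^{-1/2}$, and the resulting bound controls only the average error.

We show that one condition on the pattern resolves all three. If $d_1\lambda\gg\log^3n$, the optimal uniform error is of order

$$
\varrho(G)=\max_{i\le n}\sqrt{\frac{\log(i+1)}{d_i}}. \tag{1}
$$

There is no amplification, and no regularity, density or randomness of the graph is required. The condition is sharp up to a power of $\log n$.

The argument has two parts. First, we regard each object as one draw from a population that is completely compared with the neighbors of that object. This places a bipartite alignment problem at every vertex and yields a global stability inequality. Second, the inequality shows that the negative log-likelihood has a supporting paraboloid at a typical posterior draw, modulo rigid motions. We show that this is enough for each coordinate of the posterior to concentrate.

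### 1.1 Related Literature

CCZ treat fixed positions and give a fast estimator. For an $N\times J$ table with $N\ge J$, their uniform rate in well-conditioned cases is $\sqrt{\log N/J}$ for the identity link. For other links it is $J^{-1/(2K+4)}$ up to logarithms, where $K$ is the dimension. They leave multipartite missingness for future work. Li et al. (2023) and Tian, Sun and He (2026) study likelihood inference for fully observed latent space networks. Xie and Xu (2020) obtain posterior contraction in average loss for random dot product graphs.

For arbitrary patterns, the closest statistical results concern models with one parameter per object. Jochmans and Weidner (2019) show that least squares for additive fixed effects has variance of order $1/d_i$ under a condition combining degrees and the spectral gap. Chen, Xi and Yu (2024) obtain entry-specific bounds for additive and rank-one matrices. Our main theorem is a nonlinear, multidimensional counterpart of these results. For completion of matrices of general rank from deterministic patterns, see Foucart et al. (2021) and Lee et al. (2023).

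In rigidity theory, Villányi (2025) proves that $K(K+1)$-connected graphs are generically globally rigid in $\mathbb R^K$. Jordán and Tanigawa (2022) and Krivelevich, Lew and Michaeli (2023) quantify infinitesimal rigidity at the most favorable configuration. Noise stability is known for random geometric graphs (Javanmard and Montanari, 2013). It is also known for lateration graphs, with a constant that may grow exponentially in the number of lateration steps (Arias-Castro and Vishwanath, 2023).

Several ingredients are borrowed. Lemma 1 is a quantitative form of the argument of Schönemann (1970), and the role of quadrics goes back to Bolker and Roth (1980). Neighborhoods serve as affine patches in Gortler et al. (2013). The covering in Lemma 2 uses matrix multiplicative weights (Tsuda, Rätsch and Warmuth, 2005), in the way that Aaronson et al. (2018) use them for quantum states. Lemma 4 adapts the transport proofs of McCann (1997) and Cordero-Erausquin (2002). The passage from transport to concentration is due to Marton (1996).

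### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients. Put $\psi(x)=(1,x^\top)^\top$. A rigid motion $gx=Qx+b$, with $Q$ orthogonal, is identified with the matrix $(b,Q)$.

For an array $U=(u_i)_{i\le n}$ of vectors or matrices, let $\|U\|_D^2=\sum_i d_i\|u_i\|_F^2$, with inner product $\langle\cdot,\cdot\rangle_D$. The constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$ or on the graph. A statement holds *with high probability* if, for every fixed $A$ and suitable constants, it fails with probability at most $n^{-A}$ for large $n$.

Section 2 gives the model, Section 3 the estimators and Section 4 the results. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Distance-Based Models on an Observation Graph

Let $G=([n],E)$ be a connected simple graph whose edges are the observed pairs. Write $\partial i$ for the set of neighbors of $i$, put $d_i=|\partial i|$, and label the objects so that $d_1\le\dots\le d_n$. Define

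$$
\lambda=\min_{v\ne0:\ \sum_i d_iv_i=0}\frac{\sum_{ij\in E}(v_i-v_j)^2}{\|v\|_D^2}\in(0,2],\qquad \kappa=d_1\lambda. \tag{2}
$$

Object $i$ has position $\theta_i\in\mathbb R^K$, with $K$ fixed. Let $\Theta$ have rows $\theta_i^\top$ and put $z=(\Theta,\tau)$. We observe $Y=(y_{ij})_{ij\in E}$, where

$$
y_{ij}=f(m_{ij}(z))+\epsilon_{ij},\qquad m_{ij}(z)=\tau-\|\theta_i-\theta_j\|^2 .
$$

The link $f$ is known and the drift $\tau$ is unknown. As in CCZ, the loss is

$$
d_c(\Theta',\Theta)=\min_{g\text{ rigid}}\max_i\|\theta_i'-g\theta_i\| .
$$

**Remark 1 (Connection to unipartite and bipartite models).** The two models of CCZ correspond to the complete graph and the complete bipartite graph. Both have $\lambda\ge1$. Designs that link successive cohorts or legislative terms have $\lambda\to0$ as the number of terms grows.

## 3 Proposed Methods

Let $F'=f$, and define the negative quasi-log-likelihood

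$$
\ell(z)=\sum_{ij\in E}\{F(m_{ij}(z))-y_{ij}m_{ij}(z)\}.
$$

The first procedure uses only the link and a bound $R\ge1$ on the parameters.

**Algorithm 1 (Refined quasi-likelihood).**

1. Let $(\hat\Theta,\hat\tau)$ minimize $\ell$ subject to $\max_i\|\theta_i\|\le R$ and $|\tau|\le R$.
2. For each $i$, let $\tilde\theta_i$ minimize $\ell$ over $\|\theta_i\|\le3R$, with all other parameters held at their values from Step 1.

The second procedure also uses the law of $z$. Its alignment step is the usual post-processing of Hoff, Raftery and Handcock (2002), with degree weights.

**Algorithm 2 (Aligned posterior median).**

1. Form the posterior $\Pi$, whose density is proportional to $e^{-\ell(z)}$ times the density of $z$.
2. For each $z$, let $\gamma_z$ be the rigid motion minimizing $\sum_id_i\|\gamma\theta_i-\hat\theta_i\|^2$, and put $\Phi_i(z)=\gamma_z\theta_i$. If the degree-weighted cross-covariance of $\hat\Theta$ and $\Theta$ is singular, put $\Phi_i(z)=0$ instead.
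3. Return the coordinatewise posterior medians $\check\theta_i$ of $\Phi_i$ and the posterior median $\check\tau$ of $\tau$.

We do not claim that either estimator is computable in polynomial time.

## 4 Theoretical Guarantees

### 4.1 Global Identification

**Assumption 1.** For fixed constants $R\ge 1$ and $c_0>0$, the following hold.

- **1.1.** The $\theta_i$ are independent, $\|\theta_i\|\le R$ and $|\tau|\le R$. Moreover $\mathbb E\,p(\theta_i)^2\ge c_0\|p\|^2$ for every $i$ and every polynomial $p$ of degree at most two.
- **1.2.** Given $z$, the $\epsilon_{ij}$ are independent and centered, with uniformly bounded sub-exponential norms.
- **1.3.** The link $f$ is continuously differentiable and $f'>0$.
- **1.4.** $\kappa/\log^3n\to\infty$.

**Remark 2.** Each object may have its own law. For example, Assumption 1.1 holds for any bounded configuration after an independent uniform perturbation of fixed radius. The graph may depend on the laws, and hence on group labels or covariates. It may not depend on the realized positions.

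Call $z'=(\Theta',\tau')$ *admissible* if its points have diameter at most $2R$ and $|\tau'|\le R$. For such $z'$, let $gx=Qx+b$ be any rigid motion minimizing $\sum_id_i\|\theta_i'-g\theta_i\|^2$. Put

$$
u_i=\theta_i'-g\theta_i,\qquad t=\tau'-\tau,\qquad \mathcal L=\sum_{ij\in E}\{m_{ij}(z')-m_{ij}(z)\}^2, \tag{3}
$$

and let $U$ have rows $u_i^\top$.

**Theorem 1.** *Under Assumptions 1.1 and 1.4, with high probability, every admissible $z'$ satisfies*

$$
\lambda\|U\|_D^2+\max_i d_i\|u_i\|^2+|E|\,t^2\lesssim\mathcal L .
$$

**Remark 3.** This inequality supplies both the local identification and the global separation that CCZ assume. The factor $\lambda$ has the right order for every graph. To see this, let $v$ attain (2) and move $\theta_i$ by $sv_i$ along the first axis, with $s\to0$. Then $\mathcal L\lesssim s^2\lambda\|v\|_D^2$. On the other hand $\|U\|_D\gtrsim s\|v\|_D$, because an infinitesimal rotation cannot move the first coordinate without moving the others comparably.

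### 4.2 Recovery under the Mean Model

**Theorem 2.** *Under Assumption 1, there is a random rigid motion $g$ such that the estimates in Algorithm 1 satisfy*

$$
\frac1n\sum_i\|\hat\theta_i-g\theta_i\|^2=O_p(\kappa^{-1}),\qquad 
\max_i d_i\|\tilde\theta_i-g\theta_i\|^2=O_p(\log n+n/\kappa).
$$

**Remark 4.** Consider a fixed number of groups of comparable size, with any connected pattern of observed blocks. Then $\kappa\asymp n$, so the uniform error is $O_p(\sqrt{\log n/n})$ for every link and for unknown position laws. This addresses the multipartite question of CCZ. For sparse or weakly connected patterns the term $n/\kappa$ is large. The next theorem removes it.

### 4.3 Optimal Uniform Recovery

**Assumption 2.**

- **2.1.** The objects belong to a fixed number of known types, each with at least $c_0n$ members. Positions of type $a$ have a known density $\mu_a$ that does not depend on $n$. It is positive and twice continuously differentiable on a convex body, and zero outside. The drift is independent of $\Theta$ and has a known density of the same kind on an interval.
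- **2.2.** Given $z$, $y_{ij}$ has density $\exp\{ym_{ij}-F(m_{ij})\}$ with respect to a fixed measure, where $F$ is finite on $\mathbb R$.

This covers Gaussian, binary, binomial and Poisson responses. The densities need not be log-concave. In particular, they may be truncations of the Gaussian mixtures of Handcock, Raftery and Tantrum (2007). A single type is allowed for any graph.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. There is a statistic $Z=O_p(1)$ such that, with probability tending to one,*

$$
\Pi\bigl(\|\Phi_i-\check\theta_i\|\ge s\bigr)\le C\exp(-d_is^2/Z)\qquad\text{for all } i\in[n],\ s>0. \tag{4}
$$

*Moreover, for a random rigid motion $\gamma$,*

$$
\max_i\sqrt{\frac{d_i}{\log(i+1)}}\;\|\check\theta_i-\gamma\theta_i\|=O_p(1).
$$

*In particular $d_c(\check\Theta,\Theta)=O_p(\varrho(G))$. Also $\check\tau-\tau=O_p(|E|^{-1/2})$.*

**Theorem 4.**

1. *Under Assumptions 1 and 2, there is $c>0$ such that every estimator $\Theta^\dagger$ satisfies $\liminf_n\Pr\{d_c(\Theta^\dagger,\Theta)\ge c\,\varrho(G)\}\ge0.4$.*
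2. *Let the positions be uniform on the unit ball and let Assumption 2 hold. There is a sequence of graphs with $\kappa\gtrsim\log n/\log\log n$ and $\varrho(G)\to0$ along which every estimator satisfies $\liminf\Pr\{d_c(\Theta^\dagger,\Theta)\ge0.1\}\ge1/2$.*

Thus (1) is the optimal rate for each sequence of graphs satisfying Assumption 1.4. Probabilities refer to the joint law of $(z,Y)$.

**Corollary 1.** *Under Assumptions 1.1–1.3 and 2, the optimal rate in $d_c$ is:*

1. *$\sqrt{\log N/J}$ for an $N\times J$ bipartite table with $N\ge J\gg\log^3N$;*
2. *$\sqrt{\log n/d}$ for any $d$-regular graph whose second largest adjacency eigenvalue $\alpha$ satisfies $d-\alpha\gg\log^3n$;*
3. *$\sqrt{\log m/m}$ for $L$ groups of size $m$ in which exactly the pairs across consecutive groups are observed, if $2\le L\ll\sqrt{m/\log^3m}$.*

Indeed, the gaps are $1$, $1-\alpha/d$ and $\min\{1,1-\cos(\pi/(L-1))\}$, respectively.

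**Remark 5.** In the third design, Remark 3 shows that a worst-case perturbation of the signal is amplified by a factor of order $L$. Nevertheless, the distance between objects at opposite ends of the chain is estimated at the rate available for adjacent groups.

## 5 Discussion

For polylogarithmically large $d_1\lambda$, the observation pattern affects the optimal uniform rate only through its degrees. The bipartite pattern has a special role, since it is the local problem from which all other patterns are assembled.

Three questions remain open. First, Theorem 3 uses the position laws and the likelihood. Without them, Theorem 2 reaches the accuracy $\sqrt{\log n/d_i}$ only when $\kappa\gtrsim n/\log n$. Second, we do not know whether a polynomial-time method attains (1) in the same generality, and we report no numerical study. Third, the exact threshold for $\kappa$ lies between $\log n/\log\log n$ and $\log^3n$.

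## Appendix A. Proofs for Global Identification

### A.1 Auxiliary Lemmas

**Lemma 1 (Bipartite alignment).** *Let $(\xi,\xi')$ and $(\zeta,\zeta')$ be independent pairs of random vectors of norm at most $3R$. Suppose that $\xi$ satisfies the polynomial condition in Assumption 1.1 and that $\operatorname{Cov}(\zeta)\succeq c_0I/2$. For $|t|\le2R$, put*

$$
\delta^2=\mathbb E\bigl(t-\|\xi'-\zeta'\|^2+\|\xi-\zeta\|^2\bigr)^2 .
$$

*Then $t^2+\min_{g\text{ rigid}}\mathbb E\|\zeta'-g\zeta\|^2\lesssim\delta^2$.*

*Proof.* By boundedness, we may assume that $\delta$ is below a small constant. Translate the primed and unprimed vectors separately so that $\mathbb E\xi=\mathbb E\xi'=0$. This changes only the constants. Let $\zeta_c,\zeta_c'$ be the centered versions of $\zeta,\zeta'$.

Double centering is an orthogonal projection in $L^2$, so $\|\xi'^\top\zeta_c'-\xi^\top\zeta_c\|_{L^2}\le\delta/2$. Multiply by $\operatorname{Cov}(\zeta)^{-1}\zeta_c$ and integrate over $(\zeta,\zeta')$. This gives $\|B\xi'-\xi\|_{L^2}\lesssim\delta$ for a deterministic matrix $B$. For every unit vector $v$,

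$$
c\le\|v^\top\xi\|_{L^2}\le C\|B^\top v\|+C\delta .
$$

Hence $A=B^{-1}$ exists and is bounded, and $\|\xi'-A\xi\|_{L^2}\lesssim\delta$. Replacing $\xi'$ by $A\xi$ in the definition of $\delta$ shows that

$$
\xi^\top(I-A^\top A)\xi+2\xi^\top(A^\top\zeta'-\zeta)+\bigl(t-\|\zeta'\|^2+\|\zeta\|^2\bigr)
$$

has $L^2$ norm $O(\delta)$. Apply the polynomial condition given $(\zeta,\zeta')$. Each of the three coefficients then has $L^2$ norm $O(\delta)$. The first shows that $A$ is within $O(\delta)$ of an orthogonal matrix $Q$. The second gives $\|\zeta'-Q\zeta\|_{L^2}\lesssim\delta$, and the third then gives $|t|\lesssim\delta$. ∎

The next lemma extends the lower matrix Chernoff bound to minima of quadratic forms. A *density matrix* is a positive semidefinite matrix of trace one.

**Lemma 2.** *Fix $b>0$. Let $\mathcal U$ be a set of $m\times m$ matrices $0\preceq M\preceq I$, with $m\le n^b$. Suppose that $\mathcal U$ contains an $n^{-2}$-net, in spectral norm, of cardinality at most $n^b$. Let $\mathcal U_i$ be at most $n$ independent random nonempty subsets of $\mathcal U$ such that $\phi_i(\rho)=\inf_{M\in\mathcal U_i}\operatorname{tr}(M\rho)$ is measurable. With high probability, every density matrix $\rho$ satisfies*

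$$
\sum_i\phi_i(\rho)\ge\frac1{80}\sum_i\mathbb E\phi_i(\rho)-C\log^3n .
$$

*Proof.* Fix a dyadic $s\in[1/n,1]$. Given $\rho$, start from $S=0$ and let $\hat\rho=e^S/\operatorname{tr}e^S$. For $M$ in the net, write $p=\operatorname{tr}(M\rho)$ and $\hat p=\operatorname{tr}(M\hat\rho)$. If some $M$ has $p>2\hat p+s$, replace $S$ by $S+M$. Otherwise, if some $M$ has $\hat p>2p+s$, replace $S$ by $S-M$. Repeat until neither occurs.

The relative entropy $\operatorname{tr}\rho(\log\rho-\log\hat\rho)$ is nonnegative and is initially at most $\log m$. We have $e^{\pm M}\preceq I+(e^{\pm1}-1)M$, and the Golden–Thompson inequality gives $\operatorname{tr}e^{S\pm M}\le\operatorname{tr}(e^Se^{\pm M})$. So an update changes the relative entropy by at most

$$
\mp p+(e^{\pm1}-1)\hat p\le-s/2 .
$$

There are therefore at most $2s^{-1}\log m$ updates. The final $\hat\rho$ belongs to a deterministic set $\mathcal R_s$ with $\log|\mathcal R_s|\lesssim s^{-1}\log^2n$. Passing from the net to $\mathcal U$ and taking infima gives, for every realization,

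$$
\phi_i(\rho)\le2\phi_i(\hat\rho)+2s,\qquad\phi_i(\hat\rho)\le2\phi_i(\rho)+2s .
$$

Thus $\phi_i(\rho)\ge10s$ implies $\phi_i(\hat\rho)\ge4s$, which implies $\phi_i(\rho)\ge s$.

A sum $X$ of independent indicators has $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so $\Pr(X\le\mathbb EX/2-x)\le e^{-x}$. Apply this to $\#\{i:\phi_i(\hat\rho)\ge4s\}$, with a union bound over $s$ and $\mathcal R_s$. With high probability, for all $s$ and $\rho$,

$$
\#\{i:\phi_i(\rho)\ge s\}\ge\tfrac12\sum_i\Pr\{\phi_i(\rho)\ge10s\}-Cs^{-1}\log^2n .
$$

Multiply by $s$ and sum over the $O(\log n)$ values of $s$. For $\phi\in[0,1]$ we have $\sum_ss1\{\phi\ge s\}\le2\phi$ and $\sum_ss1\{\phi\ge10s\}\ge\phi/20-1/n$. The result follows. ∎

### A.2 Proof of Theorem 1

Write $\psi_j=\psi(\theta_j)$. Call $T\subset[n]$ *spread* if $\sum_{j\in T}\psi_j\psi_j^\top\succeq c_0|T|I/2$.

Fix deterministic sets $S_1,\dots,S_n\subset[n]$ with two properties:

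- For all $i\ne j$, at least $n/8$ indices $k$ have $i\in S_k$ and $j\notin S_k$.
- For all $i,k,l$, we have $|\partial i\setminus(S_k\cup S_l)|\ge d_i/8$.

Since $d_1\ge\kappa/2\gg\log n$, independent uniformly random subsets have both properties with positive probability. By Hoeffding's inequality, with high probability the sets $[n]$, $\partial i$ and $\partial i\setminus(S_k\cup S_l)$ are all spread. We assume this from now on. Summing over neighborhoods also gives

$$
\sum_jd_j\psi_j\psi_j^\top\succeq c_0|E|\,I. \tag{5}
$$

Define a positive definite $n\times n$ matrix $H=H(\Theta)$ by

$$
v^\top Hv=\sum_i\min_{a\in\mathbb R^{K+1}}\sum_{j\in\partial i}(v_j-a^\top\psi_j)^2+\lambda\|v\|_D^2 .
$$

Let $r_i$ denote the $i$th minimum. The regression on $\partial i$ has leverages $O(1/d_i)$, so $v_j^2\le2r_i+Cd_i^{-1}\sum_{k\in\partial i}v_k^2$ for $j\in\partial i$. Sum over $i\in\partial j$ and use $1/d_1\le\lambda$. This gives

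$$
d_jv_j^2\le2\sum_ir_i+Cd_1^{-1}\|v\|_D^2\lesssim v^\top Hv. \tag{6}
$$

It therefore suffices to prove

$$
\mathcal N^2:=\operatorname{tr}(U^\top HU)+|E|\,t^2\lesssim\mathcal L. \tag{7}
$$

Both sides are unchanged when $\Theta'$ is replaced by $g^{-1}\Theta'$. We may thus assume that the identity is an optimal alignment, that $\|\theta_i'\|\le3R$, and that $|t|\le2R$. Only these three properties are used below. Put $r^2=\|U\|_F^2+nt^2$. In Steps 1–3 we suppose that $r\ge1/n$.

**Step 1: a bipartite problem at each vertex.** Fix $S=S_k$ and condition on $(\theta_j)_{j\notin S}$. Suppose that the sets $T_i=\partial i\setminus S$ are spread, an event determined by these positions. For $i\in S$ define

$$
F_i(\xi)=\min_{\|\xi'\|\le3R}\sum_{j\in T_i}\bigl(t-\|\xi'-\theta_j'\|^2+\|\xi-\theta_j\|^2\bigr)^2 .
$$

This function depends on $z'$ only through $t$ and $(u_j)_{j\notin S}$. Let $\bar F_i$ be its integral against the law of $\theta_i$. Clearly $\sum_{i\in S}F_i(\theta_i)\le\mathcal L$. Apply Lemma 1 with $\xi'$ a measurable minimizer and with $(\zeta,\zeta')=(\theta_j,\theta_j')$ for $j$ uniform on $T_i$. It gives

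$$
\bar F_i\gtrsim e_{ik}+|T_i|t^2,\qquad e_{ik}:=\min_{g\text{ rigid}}\sum_{j\in T_i}\|\theta_j'-g\theta_j\|^2. \tag{8}
$$

We claim that, with high probability, simultaneously for all $z'$ under consideration,

$$
\sum_{i\in S}\bar F_i\lesssim\sum_{i\in S}F_i(\theta_i)+r^2\log^3n. \tag{9}
$$

Fix a dyadic $r_0\in[1/n,Cn]$ and $t\in n^{-2}\mathbb Z$ with $nt^2\le r_0^2$. Consider all $U$ with $\|U\|_F\le r_0$. Let $V$ have rows $(-2\theta_j^\top u_j-\|u_j\|^2,\ 2u_j^\top)$ for $j\notin S$, so that $\|V\|_F\le C_1r_0$. The sum defining $F_i$ equals $\|a+V_{T_i}\psi(\xi')\|^2$, where

$$
a=\bigl(t-\|\xi'-\theta_j\|^2+\|\xi-\theta_j\|^2\bigr)_{j\in T_i}.
$$

The entries of $a$ are affine in $\theta_j$. Hence, for each $i$, $a$ lies in a fixed space of dimension $K+1$.

Taking $\xi'=\xi$ shows that $F_i\lesssim r_0^2$. The minimum may therefore be restricted to those $\xi'$ for which $\|a\|\le C_2r_0$, and this set does not depend on $V$. Complete $(\operatorname{vec}V/(2C_1r_0),\,1/2)$ to a unit vector $\omega$ by adding one coordinate. For a suitable constant $C_3$,

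$$
\|a+V_{T_i}\psi(\xi')\|^2=C_3r_0^2\,\omega^\top M\omega,\qquad0\preceq M\preceq I .
$$

Here $M$ depends only on $i$ and, in a Lipschitz way, on the bounded $(2K+1)$-dimensional parameter $(\xi',a/r_0)$. Lemma 2 with $\rho=\omega\omega^\top$ now gives (9) for this $t$, with $r_0$ in place of $r$.

Take a union bound over the polynomially many pairs $(r_0,t)$, and choose $r_0\in[r,2r)$. Rounding a general $t$ toward zero changes each $\sqrt{F_i}$ by at most $n^{-3/2}$. The squares of these changes sum to at most $n^{-2}\le r^2$. This proves (9).

**Step 2: one rigid motion per neighborhood.** With high probability (9) holds for every $S_k$. For $i\in S_k$, let $g_{ik}$ attain $e_{ik}$. It maps one centroid to the other, so it is bounded. Let $g_i$ be the $g_{ik}$ with the smallest $e_{ik}$.

The two sets on which $g_i$ and $g_{ik}$ were fitted have a spread intersection of size at least $d_i/8$. Hence $d_i\|g_i-g_{ik}\|_F^2\lesssim e_{ik}$, and so

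$$
\sum_{j\in\partial i\setminus S_k}\|\theta_j'-g_i\theta_j\|^2\lesssim e_{ik}.
$$

Average (8) and (9) over $k$, using the first property of the sets $S_k$. We obtain

$$
\mathcal W:=\mathcal L+\sum_i\sum_{j\in\partial i}\|\theta_j'-g_i\theta_j\|^2+|E|t^2\lesssim\mathcal L+r^2\log^3n. \tag{10}
$$

For $j\in\partial i$, the difference $m_{ij}(z')-m_{ij}(z)$ equals

$$
t-\|g_i^{-1}\theta_i'-\theta_j\|^2+\|\theta_i-\theta_j\|^2+O(\|\theta_j'-g_i\theta_j\|).
$$

The main term is affine in $\theta_j$, with gradient $2(g_i^{-1}\theta_i'-\theta_i)$. Since $\partial i$ is spread, we get the first bound below. The second follows from it by the triangle inequality:

$$
\sum_id_i\|\theta_i'-g_i\theta_i\|^2\lesssim\mathcal W,\qquad\sum_j\sum_{i\in\partial j}\|g_i\theta_j-g_j\theta_j\|^2\lesssim\mathcal W. \tag{11}
$$

**Step 3: the local motions agree.** For an array $X$ of $K\times(K+1)$ matrices, let $(PX)_j=d_j^{-1}\sum_{i\in\partial j}X_i$. The operator $P$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_D$. Define

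$$
q_1(X)=\sum_j\sum_{i\in\partial j}\|\{X_i-(PX)_j\}\psi_j\|^2,\qquad q_2(X)=\sum_jd_j\|(PX)_j\psi_j\|^2 .
$$

In each form, the $j$th term depends only on $\theta_j$ and is at most $C\|X\|_D^2/d_1$. The expectations of $q_1$ and $q_2$ are at least $c_0\langle X,(I-P^2)X\rangle_D$ and $c_0\|PX\|_D^2$, respectively. Put $\eta=d_1^{-1}\log^3n$. Lemma 2, with singleton sets $\mathcal U_i$, shows that with high probability, for all $X$,

$$
\langle X,(I-P^2)X\rangle_D\lesssim q_1(X)+\eta\|X\|_D^2,\qquad\|PX\|_D^2\lesssim q_2(X)+\eta\|X\|_D^2. \tag{12}
$$

Now let $X_i$ be $g_i$ minus the degree-weighted average of $g_1,\dots,g_n$. Put $X'=(I-P)X$ and $\mathcal W'=\mathcal W+\eta\|X\|_D^2$. The second sum in (11) equals $q_1(X)+\sum_jd_j\|X_j'\psi_j\|^2$. The first bound in (12) therefore gives

$$
\|(I+P)X'\|_D^2\le\langle X,(I-P^2)X\rangle_D\lesssim\mathcal W'.
$$

Since $PX'=(I+P)X'-X'$, it follows that $q_2(X')\lesssim\mathcal W'$. The second bound in (12), with $\|X'\|_D\le2\|X\|_D$, gives $\|PX'\|_D^2\lesssim\mathcal W'$. Hence $\|X'\|_D^2\lesssim\mathcal W'$.

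Using $2(I-P)=(I-P^2)+(I-P)^2$ and (2), we conclude that $\lambda\|X\|_D^2\lesssim\mathcal W'$. Since $\eta=o(\lambda)$, this gives $\lambda\|X\|_D^2\lesssim\mathcal W$.

Choose $l$ to minimize $\|X_l\|_F$. Then $\sum_id_i\|g_i-g_l\|_F^2\le4\|X\|_D^2$. By (11) and the optimality of the alignment,

$$
\lambda\|U\|_D^2\le\lambda\sum_id_i\|\theta_i'-g_l\theta_i\|^2\lesssim\mathcal W .
$$

Also $\theta_j'-g_i\theta_j$ is $u_j$ minus an affine function of $\theta_j$. Thus $\mathcal N^2\lesssim\mathcal W$, and $r^2\lesssim\mathcal W/\kappa$. By Assumption 1.4, the last term of (10) can be absorbed into the left side. So $\mathcal W\lesssim\mathcal L$, which proves (7).

**Step 4: very small perturbations.** Suppose $0<r<1/n$. Write $(U,t)=s(U^\circ,t^\circ)$ with $s=nr<1$. The identity is an optimal alignment exactly when the weighted centroids agree and the weighted cross-covariance is symmetric and positive semidefinite. Agreement of centroids and symmetry are linear conditions on $U$, so they hold for $U^\circ$. Positive semidefiniteness follows from (5) and $\|U^\circ\|_F\le1/n$.

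Hence (7) applies to $(U^\circ,t^\circ)$. In particular, its vector $\Delta^\circ$ of signal differences has $\|\Delta^\circ\|\gtrsim1/n$. The signal differences for $(U,t)$ are $s\{\Delta^\circ+(1-s)w\}$, where $w_{ij}=\|u_i^\circ-u_j^\circ\|^2$ and $\|w\|\lesssim n^{-3/2}$. Therefore $\mathcal L\ge s^2\|\Delta^\circ\|^2/4$, and (7) follows by homogeneity. ∎

## Appendix B. Proofs for Quasi-Likelihood Estimation

### B.1 A Supporting Paraboloid

Let $b_{ij}\in\mathbb R^n$ be the difference of the $i$th and $j$th coordinate vectors. Define the following functions of $(z,Y)$:

$$
\Lambda=\sum_{ij\in E}\epsilon_{ij}b_{ij}b_{ij}^\top,\qquad \Xi=n^{-1}\bigl(\|H^{-1/2}\Lambda\Theta\|_F^2+\|\Theta^\top\Lambda\Theta\|_F\bigr).
$$

Let $\mathcal D(z',z)=\ell(z')-\ell(z)-\langle\nabla\ell(z),z'-z\rangle$.

**Lemma 3.** *Under Assumption 1, there is a high-probability event $\mathcal A$ with $\mathbb E(\Xi^21_{\mathcal A})\lesssim1$ on which the following hold. The conclusions of Section A.2 are valid, $\Xi\lesssim\log^2n$, and every admissible $z'$ satisfies*

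$$
\mathcal D(z',z)\ge c\,\mathcal N^2-Cn\,\Xi\,\|Q-I\|^2. \tag{13}
$$

*Proof.* Condition on a $z$ for which Section A.2 applies. By (6),

$$
b_{ij}^\top H^{-1}b_{ij}\lesssim d_i^{-1}+d_j^{-1},
$$

and the right side sums to $n$ over the edges. For deterministic vectors $a_e$ and $p\ge2$, the $L^p$ norm of $\|\sum_e\epsilon_ea_e\|$ is at most $Cp(\sum_e\|a_e\|^2)^{1/2}$. This follows from Bernstein's inequality in each coordinate and Minkowski's inequality. Since $|E|\le n^2$, we get $\|\Xi\|_{L^p}\lesssim p^2$. Taking $p=2$ and $p\asymp\log n$ proves both claims about $\Xi$.

We use the matrix Bernstein inequality in the following form (Tropp, 2012, Theorem 6.2). Suppose independent centered symmetric $n\times n$ matrices satisfy $\mathbb EX_e^p\preceq\frac{p!}2\rho^{p-2}A_e^2$ for all integers $p\ge2$. Then, with $\sigma^2=\|\sum_eA_e^2\|$,

$$
\Pr\Bigl\{\lambda_{\max}\Bigl(\sum_eX_e\Bigr)\ge x\Bigr\}\le n\exp\{-x^2/(2\sigma^2+2\rho x)\}.
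$$

Apply it to $X_{ij}=\pm\epsilon_{ij}H^{-1/2}b_{ij}b_{ij}^\top H^{-1/2}$. Since $\sum b_{ij}b_{ij}^\top\preceq2H/\lambda$, we may take $\rho\lesssim1/d_1$ and $\sigma^2\lesssim1/\kappa$. With high probability,

$$
\|H^{-1/2}\Lambda H^{-1/2}\|\lesssim\sqrt{\log n/\kappa}=o(1).
$$

Put $V=\Theta'-\Theta$, and write $m,m'$ for the two signals. Because the signal is quadratic in $\Theta$,

$$
\mathcal D(z',z)=\sum_{e\in E}\{F(m_e')-F(m_e)-f(m_e)(m_e'-m_e)\}+\operatorname{tr}(V^\top\Lambda V). \tag{14}
$$

By Assumption 1.3 and (7), the sum is at least $c\mathcal L\gtrsim\mathcal N^2$. We have $V=U+\Theta(Q-I)^\top+\mathbf 1b^\top$ and $\Lambda\mathbf 1=0$. Hence

$$
|\operatorname{tr}(V^\top\Lambda V)|\le o(1)\,\mathcal N^2+2\mathcal N\sqrt{n\Xi}\,\|Q-I\|+Cn\Xi\|Q-I\|^2 .
$$

Young's inequality gives (13). ∎

### B.2 Proof of Theorem 2

Let $g$ be the motion in (3) for $(\hat\Theta,\hat\tau)$. Since $\|g\theta_i\|\le3R$, the point $g\theta_i$ is feasible in Step 2 of Algorithm 1. Apply $g^{-1}$ to all estimates, so that $Q=I$ and $\hat\theta_j=\theta_j+u_j$.

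We have $\ell(\hat\Theta,\hat\tau)\le\ell(z)$, so (13) gives

$$
c\,\mathcal N^2\le t\sum_e\epsilon_e-2\operatorname{tr}(U^\top\Lambda\Theta)\le\mathcal N\Bigl(|E|^{-1/2}\Bigl|\sum_e\epsilon_e\Bigr|+2\sqrt{n\Xi}\Bigr).
$$

Thus $\mathcal N^2=O_p(n)$ and $\|U\|_F^2+nt^2=O_p(n/\kappa)$. This proves the first assertion.

With high probability, for every $i$,

$$
\Bigl\|\sum_{j\in\partial i}\epsilon_{ij}\psi_j\Bigr\|^2\lesssim d_i\log n,\qquad\sum_{j\in\partial i}\epsilon_{ij}^2\lesssim d_i .
$$

Both bounds follow from Bernstein's inequality. For the second, truncate $|\epsilon_{ij}|$ at $C\log n$ and use $d_i\gg\log^3n$.

Let $h=\tilde\theta_i-\theta_i$, so that $\|h\|\le6R$. Moving object $i$ from $\theta_i$ to $\tilde\theta_i$ changes its fitted signal with $j$ by

$$
\delta_j=h^\top(2\theta_j-2\theta_i-h)+2h^\top u_j .
$$

Before this move, that fitted signal differs from $m_{ij}(z)$ by $O(|t|+\|u_j\|)$. The optimality of $\tilde\theta_i$ and the strong convexity of $F$ on bounded intervals give

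$$
c\sum_{j\in\partial i}\delta_j^2\le\sum_{j\in\partial i}\epsilon_{ij}\delta_j+C(\|U\|_F^2+nt^2).
$$

Since $\partial i$ is spread, $\sum_j\delta_j^2\ge cd_i\|h\|^2-C\|U\|_F^2$. The noise bounds give $\sum_j\epsilon_{ij}\delta_j\lesssim\|h\|\sqrt{d_i}\,(\sqrt{\log n}+\|U\|_F)$. Therefore $d_i\|h\|^2\lesssim\log n+\|U\|_F^2+nt^2$, simultaneously in $i$. ∎

## Appendix C. Proofs for Optimal Uniform Recovery

### C.1 Auxiliary Lemmas

**Lemma 4 (Transport).** *Let $\Pi$ have density proportional to $e^{-\ell-V}$ on a convex body. Suppose that $\ell$ and $V$ are continuously differentiable and that $V+\beta\|z\|^2/2$ is convex. Let a compact group $\mathcal G$ of orthogonal maps preserve both $\Pi$ and a set $B$ with $\Pi(B)>0$. Then there is a map $\mathsf T$ carrying $\Pi$ to $\nu=\Pi(\cdot\mid B)$ such that*

$$
\int\Bigl\{\mathcal D(\mathsf Tz,z)-\frac\beta2\|\mathsf Tz-z\|^2\Bigr\}\,d\Pi(z)\le\log\frac1{\Pi(B)}. \tag{15}
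$$

*Moreover, for $\Pi$-almost every $z$, we have $\|\mathsf Tz-z\|\le\|\mathsf Tz-hz\|$ for all $h\in\mathcal G$.*

*Proof.* We use two facts about compactly supported, absolutely continuous laws. First, there is an almost everywhere unique gradient $\mathsf T=\nabla\varphi$ of a convex function that carries $\Pi$ to $\nu$ (Brenier, 1991). Here $\varphi$ can be taken globally Lipschitz. Second, if $\nu_s$ is the density of $z_s=(1-s)z+s\mathsf Tz$ under $\Pi$, then $\int\nu_s\log\nu_s$ is convex in $s\in[0,1]$ (McCann, 1997).

The second fact and the condition on $V$ give

$$
0\le\mathrm{KL}(\nu_s\|\Pi)\le s\,\mathrm{KL}(\nu\|\Pi)+\int\Bigl\{\ell(z_s)-(1-s)\ell(z)-s\ell(\mathsf Tz)+\frac{\beta s(1-s)}2\|\mathsf Tz-z\|^2\Bigr\}d\Pi .
$$

Divide by $s$ and let $s\downarrow0$. Since $\mathrm{KL}(\nu\|\Pi)=\log\{1/\Pi(B)\}$, we obtain (15).

By uniqueness, $\nabla(\varphi\circ h)=\mathsf T$ almost everywhere for each $h\in\mathcal G$. After averaging over Haar measure, we may assume that $\varphi$ is invariant. Convexity then gives $0=\varphi(hz)-\varphi(z)\ge\langle\mathsf Tz,hz-z\rangle$, which is the last assertion. ∎

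The point of (15) is that $\mathcal D$ is based at a draw from $\Pi$, however small $\Pi(B)$ is. So Lemma 3, which concerns a typical base point and an arbitrary competitor, applies to it. The next lemma controls the rotation term in (13).

Let $\mathcal G$ now be the group of rigid motions preserving every $\mu_a$. It is compact and fixes the mean of $\mu_1$.

**Lemma 5.** *There is an integer $p$ such that the vector $\chi$ of all monomials of degree at most $p$ satisfies*

$$
\operatorname{dist}(g,\mathcal G)\lesssim\sum_a\Bigl\|\int\chi(gx)\,\mu_a(dx)-\int\chi(x)\,\mu_a(dx)\Bigr\|
$$

*for every rigid motion $g$ with $\|g0\|\le2R$.*

*Proof.* The motions preserving the moments of all $\mu_a$ up to degree $p$ form a decreasing sequence of real algebraic sets. This sequence is eventually constant. Its limit is $\mathcal G$, because moments determine compactly supported laws. Fix a $p$ at which the limit is reached.

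Rigid motions act linearly on the stacked moment vectors, and $\mathcal G$ is the stabilizer of the vector belonging to $(\mu_a)$. The orbit map therefore induces an injective immersion of the quotient by $\mathcal G$. This proves the inequality in a neighborhood of $\mathcal G$. Outside that neighborhood it follows by compactness. ∎

### C.2 Proof of Theorem 3

Let $\hat\mu_a$ be the empirical law of the positions of type $a$, and put

$$
W(z)=\sqrt n\sum_a\Bigl\|\int\chi\,d\hat\mu_a-\int\chi\,d\mu_a\Bigr\| .
$$

Hoeffding's inequality gives $\mathbb Ee^{cW^2}\lesssim1$. Take $\mathcal A$ from Lemma 3 with $\Pr(\mathcal A^c)\le n^{-3}$, and let $\mathcal A_Y=\{z:(z,Y)\in\mathcal A\}$. If $z$ is drawn from $\Pi$, then $(z,Y)$ has the same joint law as the true parameter and the data. Markov's inequality therefore shows that

$$
Z_0:=1+\Pi(\mathcal A_Y^c)\sum_{e\in E}(1+|y_e|)+\int_{\mathcal A_Y}\Xi^2\,d\Pi+\int e^{cW^2}d\Pi=O_p(1).
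$$

**Step 1: a transport inequality for $\mathcal N$.** Fix $Y$. Let $B$ be a set invariant under rigid motions, with $\Pi(B)=e^{-x}>0$. By Assumption 2.1, the negative log-density of $z$ satisfies the condition on $V$ in Lemma 4, with $\beta$ independent of $n$. Apply that lemma with the origin placed at the mean of $\mu_1$, so that $\mathcal G$ acts orthogonally. Its conclusions do not depend on the origin.

Let $z\in\mathcal A_Y$ and $z'=\mathsf Tz$. Define $g,U,t,\mathcal N$ for this pair as in (3) and (7). For each type, the empirical means of $\chi$ in $\Theta'$ and in $g\Theta$ differ by $O(\|U\|_F/\sqrt n)$. Also $\chi\circ g$ is a bounded linear transformation of $\chi$. Lemma 5 thus gives

$$
\sqrt n\operatorname{dist}(g,\mathcal G)\lesssim\|U\|_F+W(z)+W(z').
$$

Take $h\in\mathcal G$ nearest to $g$. By the last assertion of Lemma 4,

$$
\|\Theta'-\Theta\|_F\le\|\Theta'-h\Theta\|_F\le\|U\|_F+C\sqrt n\operatorname{dist}(g,\mathcal G).
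$$

Since $[n]$ is spread, $\sqrt n\|Q-I\|\lesssim\|g\Theta-\Theta\|_F\le\|U\|_F+\|\Theta'-\Theta\|_F$. Together these bounds yield

$$
\|\Theta'-\Theta\|_F^2+n\|Q-I\|^2\lesssim\|U\|_F^2+W(z)^2+W(z')^2 .
$$

Insert this into (13). We have $(1+\Xi)\|U\|_F^2+t^2\lesssim\kappa^{-1}(\log^2n)\,\mathcal N^2=o(\mathcal N^2)$. Hence

$$
\mathcal D(z',z)-\frac\beta2\|z'-z\|^2\ge c\,\mathcal N^2-C(1+\Xi)\{W(z)^2+W(z')^2\}. \tag{16}
$$

For $z\notin\mathcal A_Y$, (14) shows that the left side of (16) is at least $-C\sum_e(1+|y_e|)$.

Next, $\int e^{cW^2}d\nu\le Z_0e^x$. Jensen's inequality for the concave function $\log^2(e+\cdot)$ gives

$$
\Bigl(\int W^4d\nu\Bigr)^{1/2}\lesssim1+x+\log Z_0,
$$

and the same bound holds under $\Pi$. Integrate (16), and apply Cauchy–Schwarz and (15). We obtain

$$
\int_{\mathcal A_Y}\mathcal N^2\,d\Pi\le CZ_0(1+x). \tag{17}
$$

**Step 2: the aligned coordinates are Lipschitz at typical points.** Each $\Phi_i$ is invariant under rigid motions. The linear part of $\gamma_z$ is the polar factor of the degree-weighted cross-covariance $\Gamma(z)$ of $\hat\Theta$ and $\Theta$.

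By Section B.2, the degree-weighted mean squared error of $\hat\Theta$ is $O_p\{n/(\lambda|E|)\}=O_p(1/\kappa)$. Together with (5), this shows that the true parameter satisfies $\sigma_{\min}(\Gamma(z))\ge c_1$ with probability tending to one, for a constant $c_1>0$. Consequently, with probability tending to one, the set

$$
\mathcal A_Y'=\mathcal A_Y\cap\{z:\sigma_{\min}(\Gamma(z))\ge c_1\}
$$

has posterior mass at least $3/4$. Fix such a $Y$.

Let $z\in\mathcal A_Y'$ and let $z'$ be admissible. By invariance we may take $\Theta'=\Theta+U$, with $\sum_id_iu_i=0$. Then $\|\Gamma(z')-\Gamma(z)\|\lesssim\|U\|_D/\sqrt{|E|}$. The polar factor is Lipschitz on the ball of radius $c_1/2$ about $\Gamma(z)$. Outside this ball we use the boundedness of $\Phi_i$. In both cases,

$$
\|\Phi_i(z')-\Phi_i(z)\|\lesssim\|u_i\|+\frac{\|U\|_D}{\sqrt{|E|}}\lesssim\frac{\mathcal N}{\sqrt{d_i}}. \tag{18}
$$

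The last step uses (6) and $\lambda|E|\ge\kappa n/2\ge d_i$.

**Step 3: concentration.** Let $\phi$ be a coordinate of $\Phi_i$, with posterior median $\check\phi$. Take $B=\{\phi\ge\check\phi+s\}$, and suppose $\Pi(B)>0$. The set $\mathcal A_Y'\cap\{\phi\le\check\phi\}$ has mass at least $1/4$, and $\mathsf T$ maps almost all of it into $B$. On this set, (18) gives $\mathcal N^2\gtrsim d_is^2$. By (17),

$$
\Pi(B)\le\exp(1-cd_is^2/Z_0).
$$

Applying this to both signs of every coordinate proves (4), with $Z=CZ_0$. A union bound gives

$$
\Pi\Bigl(\max_i\sqrt{d_i/\log(i+1)}\,\|\Phi_i-\check\theta_i\|\ge M\Bigr)\le C\sum_{i\ge1}(i+1)^{-M^2/Z}.
$$

The right side tends to zero as $M\to\infty$, uniformly for bounded $Z$. The expectation of the left side over $Y$ is the probability of the same event for the true parameter. This proves the second assertion, with $\gamma=\gamma_z$ at the true $z$. For the drift, repeat the argument with $\phi=\tau$ and $|t|\le\mathcal N/\sqrt{|E|}$. ∎

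## Appendix D. Proof of Theorem 4

Write $P_z$ for the law of $Y$ given $z$.

**Part 1.** Let $k$ attain the maximum in (1). Let $z^{(i)}$ be obtained from $z$ by moving $\theta_i$ a distance $s\le1$ along the first axis. Denote the resulting changes in the signal by $\delta_e^i$. They are $O(s)$ on edges at $i$ and zero elsewhere. The likelihood ratios $L_i=dP_{z^{(i)}}/dP_z$ satisfy

$$
\log\mathbb E_z(L_iL_j)=\sum_e\{F(m_e+\delta_e^i+\delta_e^j)-F(m_e+\delta_e^i)-F(m_e+\delta_e^j)+F(m_e)\}\lesssim\sum_e|\delta_e^i\delta_e^j| .
$$

Distinct vertices share at most one edge. Hence, uniformly in $z$,

$$
\chi^2\Bigl(\frac1k\sum_{i\le k}P_{z^{(i)}}\,\Big\|\,P_z\Bigr)\le\frac{e^{C_4d_ks^2}-1}k+e^{C_4s^2}-1 .
$$

Choose $s$ so that $C_4d_ks^2=\log(k+1)/25$. Then $s\asymp\varrho(G)\to0$. The divergence is at most $1/25+o(1)$, so the total variation distance is at most $0.1+o(1)$.

Let $I$ be uniform on $[k]$, and draw $\tilde Y$ from $P_{z^{(I)}}$. The law of $(z,\tilde Y)$ is within $0.1+o(1)$ of the law of $(z,Y)$ in total variation. The law of $(z^{(I)},\tilde Y)$ is within $o(1)$ of it, because translation of the fixed densities $\mu_a$ is continuous in $L^1$.

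With high probability $\partial I$ is spread. A rigid motion that moves each of its points by at most $\delta$ then moves $\theta_I$ by $O(\delta)$. Therefore $d_c(\Theta^{(I)},\Theta)\ge2c_2s$ for a constant $c_2>0$.

Let $p=\Pr\{d_c(\Theta^\dagger(Y),\Theta)<c_2s\}$. On the preceding event, $\Theta^\dagger(\tilde Y)$ cannot be at distance less than $c_2s$ from both $\Theta$ and $\Theta^{(I)}$. Thus $2p\le1.1+o(1)$, which proves Part 1.

**Part 2.** Let $k\to\infty$, $m=k^2$ and $M=m^{2k}$. Take a *core* clique of $Mk$ vertices, divided into $M$ groups of size $k$. For each group, add a clique of $m$ new vertices, called a *petal*, and join it completely to that group. Then $n=M(m+k)$, $\log n\asymp k\log k$ and $d_1\ge k^2$. Hence $\varrho(G)\to0$.

Let $v$ have mean zero on the core, and put $\mathcal E=\sum_{ij\in E}(v_i-v_j)^2$. The core edges contribute $Mk\sum_{\rm core}v_h^2$ to $\mathcal E$. Summing $v_i^2\le2(v_i-v_h)^2+2v_h^2$ over the petal–core edges gives $k\sum_{\rm petals}v_i^2\le2\mathcal E$. Therefore

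$$
\|v\|_D^2\le\{2(m+k)/k+2\}\,\mathcal E\le6m\,\mathcal E/k .
$$

It follows that $\kappa\ge k/6\gtrsim\log n/\log\log n$.

Call a petal *loose* if the $k$ core points attached to it have first coordinates in $[-1/m,1/m]$. Petals are loose independently, each with probability at least $(c/m)^k$. So a loose petal exists with probability tending to one. Obtain $z'$ from $z$ by negating the first coordinates of all points in the first loose petal, and put $z'=z$ if there is none. This map preserves the law of $z$.

The reflection changes only $mk$ signals, each by at most $4/m$. Hence $\mathrm{KL}(P_z\|P_{z'})\lesssim k/m\to0$. With probability tending to one, both the reflected petal and the core contain a point within $0.1$ of $(1/2,0,\dots,0)$ before the reflection. The distance between these two points is at most $0.2$ before the reflection and at least $0.8$ after it. Thus $d_c(\Theta',\Theta)\ge0.3$.

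The events $d_c(\Theta^\dagger(Y),\Theta)<0.1$ and $d_c(\Theta^\dagger(Y),\Theta')<0.1$ have the same probability up to $o(1)$. Their intersection has probability $o(1)$. Each therefore has probability at most $1/2+o(1)$. ∎
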